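# A Quantitative Representation Lemma for ATL-Based Social Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Huang and Wang showed that a valuation of social laws which respects alternating bisimulation can be written as a feature set, that is, a weighted list of ATL formulas. We ask how large this feature set must be when the valuation is easy to compute. Size is the number of distinct subformulas, and the number of agents is fixed. Let $\beta$ be the largest value of $\binom{r+s}{r}$, where $s$ and $r$ count the joint actions of a coalition and of its complement at one state. We prove that every polynomial-time valuation that is invariant across all structures has a feature set of size $\beta$ times a polynomial. For every choice of action counts, the factor $\beta$ is necessary in the worst case, up to a polynomial. Hence bounds on action counts guarantee polynomial size exactly when all agents but one have boundedly many actions at each state. We also exhibit two-agent instances on which every feature set of subexponential size leads the profit-optimal auction to buy a worthless law. Finally, if invariance is assumed only among the laws of one structure, then polynomial size for a single agent is equivalent to the existence of polynomial-size propositional interpolating circuits.

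## 1 Introduction

A social law forbids some actions of the agents in a system. Before choosing one, the designer has to say what each resulting system is worth. Wu, Huang and Wang [1], following Ågotnes and Wooldridge [2], do so with a *feature set*: temporal formulas carry weights, and a system is worth the total weight of the formulas it satisfies. Their auction $\mathcal{PO}$-$\mathcal{ASL}$ takes a feature set as input, and its integer program has variables for every subformula.

This format rests on their Representation Lemma, by which every valuation that respects alternating bisimulation has a feature set. The representation is described as compact. The proof, however, uses one formula per equivalence class, and there can be exponentially many classes. One cannot expect short descriptions of arbitrary valuations, so the natural question is the following.

> *If the designer can compute the valuation efficiently, does it have a small feature set?*

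The answer depends on how much choice the agents exercise simultaneously. We measure this by a binomial coefficient $\beta(S)$ of the structure $S$. It is linear in the number of actions for turn-based structures, and equals $\binom{2m}{m}$ when two agents choose simultaneously among $m$ actions each. For a fixed number of agents, we prove four results.

1) Every polynomial-time valuation that is invariant across all structures has, on each $S$, a feature set with $\beta(S)\cdot\mathrm{poly}(|S|)$ distinct subformulas.

2) A single yes/no valuation matches this bound in the worst case, up to a polynomial factor, for every vector of action counts. This determines which bounds on action counts guarantee compactness. Adding one operator to ATL removes the factor $\beta(S)$.

3) Giving up exactness does not rescue the auction. On certain two-agent structures with $5m+1$ states, every feature set of size below $2^m$ makes $\mathcal{PO}$-$\mathcal{ASL}$ select a law of true value zero, almost surely.

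4) For valuations that are invariant only among the laws of the given structure, compactness for one agent is equivalent to polynomial-size circuit interpolation. It therefore fails unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$.

Sections 2 and 3 cover earlier work and the model. Section 4 gives the two size bounds, and Section 5 treats the auction and two variations of the question. All proofs are in Appendix B.

## 2 Related Work

Social laws go back to Shoham and Tennenholtz [3] and were formulated in ATL by van der Hoek, Roberts and Wooldridge [4]. The representation results of [2] for CTL and of [1] for ATL identify which valuations can be expressed. We determine the cost of expressing the efficiently computable ones.

The size of modal formulas has been studied in other settings. Formulas that distinguish the states of one given system can be exponentially long [7], but they are small when subformulas are shared [8]. A feature set must work for exponentially many systems at once, and our lower bounds hold even with sharing. Hella and Vilander [9] proved non-elementary lower bounds for the property that all successors are bisimilar up to a given depth. We borrow the unbounded version of their property, and measure formulas against the size of the structure.

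Otto [10] captured bisimulation-invariant polynomial time by a higher-dimensional $\mu$-calculus. Closest to our upper bound is the work of Rosenbluth and Grohe [11], who show that recurrent graph neural networks simulate algorithms invariant under colour refinement with polynomial overhead. We follow the same plan: collect a description of the equivalence class, rebuild a representative, and run the algorithm on it. Keeping colours short by hashing appears in [12], and our rebuilding step is a version of Pauly's construction of games from effectivity functions [13]. In contrast with the graph setting, concurrent games turn out to impose a superpolynomial overhead.

That overhead comes from learning theory. We treat a coalition formula as a non-adaptive query to a hidden hypergraph. Abasi, Bshouty and Mazzawi [14] learn such hypergraphs with cover-free families and review the matching lower bounds, and Lemma 3 adapts their decoder. Those lower bounds concern one hypergraph, whereas ATL can query the related hypergraphs of all $2^k$ coalitions. Lemma 7 overcomes this by changing the power of one coalition while hiding the change from the others. Theorem 10 builds on Angluin's hidden-term example [15].

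The link between interpolant size and circuit complexity is due to Mundici [16]; see also [17]. The operator in Section 5.3 is a Boolean variant of the instantial modality of [18].

## 3 Preliminaries

### 3.1 Structures, laws and feature sets

**Concurrent game structure:** A structure $S=\langle k,Q,q_s,\Pi,\pi,\varepsilon,\delta\rangle$ has agents $Ag=\{1,\dots,k\}$, a finite state set $Q$ with initial state $q_s$, a nonempty finite set $\Pi$ of propositions, and a labelling $\pi$. At state $q$, agent $i$ has a finite nonempty action set $\varepsilon_i(q)$, and $\delta$ maps each joint action to a next state.

For a coalition $A$ with complement $\bar A$, let $D_A(q)$ be its set of joint actions at $q$. Let $out(q,\vec a)$ be the set of next states compatible with $\vec a\in D_A(q)$. We say that $A$ *forces* $X$ at $q$ if $out(q,\vec a)\subseteq X$ for some $\vec a$. The set of all successors of $q$ is $succ(q)$.

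Structures are given by explicit tables, and $|S|=|Q|+|\Pi|+\sum_q|D_{Ag}(q)|$. Unless stated otherwise, $k$ is fixed and polynomials may depend on it.

**Social law:** A law $\eta$ forbids a proper subset $\eta_i(q)$ of each $\varepsilon_i(q)$. Deleting these actions gives $S\dagger\eta$, and $\mathcal W_S$ is the set of all structures obtained in this way. We write $n_i(\eta)=\sum_q|\eta_i(q)|$.

**Alternating bisimulation:** A relation between the states of two structures is an alternating bisimulation if related states $q,q'$ have equal labels and satisfy the following condition and its mirror image. For every $A$ and $\vec a\in D_A(q)$ there is $\vec a'\in D_A(q')$ such that each state of $out(q',\vec a')$ is related to some state of $out(q,\vec a)$.

We call related states *bisimilar*, and write $S\simeq S'$ if the initial states are bisimilar. The logic ATL [5] is recalled in Appendix C.

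**Theorem 1** ([6]). *Bisimilar states satisfy the same ATL formulas.*

**Feature set:** A feature set $\mathcal F$ is a finite set of pairs $(\varphi_j,c_j)$ of ATL formulas and positive weights. Its value $v_{\mathcal F}(S')$ is the total weight of the formulas true at the initial state of $S'$. It *represents* a valuation $v$ on $S$ if $v_{\mathcal F}=v$ throughout $\mathcal W_S$.

The *size* of $\mathcal F$ is the cardinality of its set $cl(\mathcal F)$ of subformulas, which is how [1] measures formulas. A *coalition formula* is a formula whose outermost operator is some $\langle\!\langle A\rangle\!\rangle$.

### 3.2 Efficient valuations and concurrency

**Valuation rule:** A valuation rule is a polynomial-time computable map $V$ from $k$-agent structures to natural numbers, written in binary, such that $S\simeq S'$ implies $V(S)=V(S')$. Section 5.2 considers invariance on $\mathcal W_S$ alone.

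**Concurrency number:** A *profile* $\mathbf m=(m_1,\dots,m_k)$ lists a number of actions for each agent. Put
$$M_A=\prod_{i\in A}m_i,\qquad \beta(\mathbf m)=\max_{A\subseteq Ag}\binom{M_A+M_{\bar A}}{M_A}.$$
Each state has the profile $(|\varepsilon_i(q)|)_i$, and $\beta(S)$ is the largest value of $\beta$ over the states of $S$. A state is *bounded by* $\mathbf m$ if its profile is coordinatewise at most $\mathbf m$.

A state at which only one agent has a choice, among $m$ actions, contributes $m+1$. In a two-agent structure, a state with profile $(r,s)$ contributes $\binom{r+s}{r}$.

## 4 The Size of Feature Sets

### 4.1 Compiling a valuation into formulas

**Registers:** Fix $S$. A *register* $\nu$ of length $L$ is a list of $L$ formulas. In each $S\dagger\eta$, their truth values assign a string $\nu(q)\in\{0,1\}^L$ to each state $q$. We think of $\nu(q)$ as a name for $q$.

Applying a Boolean circuit to registers adds a constant number of subformulas per gate. Sets are stored as sorted lists without repetitions, padded to a fixed length. Each construction below depends on $S$ but works simultaneously for all laws, and it introduces no temporal operator other than $\bigcirc$.

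First, a state can learn the names of its successors.

**Lemma 2.** *Given a register $\nu$ of length $L$, adding $\mathrm{poly}(L,|S|)$ formulas yields a register that holds the set $\nu(succ(q))$ at every state $q$.*

**Records:** Let $\mathcal M_A(q)$ consist of the inclusion-minimal sets among the sets $\nu(out(q,\vec a))$, for $\vec a\in D_A(q)$, computed in $S\dagger\eta$. The *record* of $q$ is
$$rec_\nu(q)=\big(\nu(q),\ \pi(q),\ (\mathcal M_A(q))_{A\subseteq Ag}\big).$$
Records have polynomial length. Reading them with ATL formulas is the only expensive step.

**Lemma 3.** *Given a register $\nu$ of length $L$, adding $\beta(S)\cdot\mathrm{poly}(L,|S|)$ formulas yields a register that holds $rec_\nu(q)$ at every state $q$.*

By iterating the two lemmas, we refine the names until they stabilize and then pass all reachable records back to the initial state.

**Lemma 4.** *For every $S$ there is a map $\mathrm{Tab}$ from laws to strings of a fixed length $\mathrm{poly}(|S|)$ such that:*

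1) *a register with $\beta(S)\cdot\mathrm{poly}(|S|)$ subformulas holds $\mathrm{Tab}(\eta)$ at the initial state of $S\dagger\eta$;*
2) *a circuit of size $\mathrm{poly}(|S|)$ computes $\mathrm{Tab}(\eta)$ from the characteristic vector of $\eta$;*
3) *a polynomial-time algorithm turns $\mathrm{Tab}(\eta)$ into a structure $K\simeq S\dagger\eta$.*

**Theorem 5 (Quantitative Representation Lemma).** *Fix $k$ and a valuation rule $V$. There is a polynomial $P$ such that, on every $k$-agent structure $S$, the rule $V$ is represented by a feature set of size at most $\beta(S)P(|S|)$. Its weights are powers of two with at most $P(|S|)$ bits, and its only temporal operator is $\bigcirc$.*

The last property matters for the integer program of [1]. Its constraints for $\Box$ and $\mathcal U$ impose only the unfolding equations, which can have unintended solutions. For example, on a single looping state where $p$ is false, they allow $\langle\!\langle 1\rangle\!\rangle\top\,\mathcal U p$ to be marked true. The feature sets of Theorem 5 never invoke those constraints.

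### 4.2 A matching lower bound

**Probes:** The *probe* $\chi^\circ$ of a coalition formula $\chi$ is $\psi$ if $\chi=\langle\!\langle A\rangle\!\rangle\bigcirc\psi$, and is $\chi$ itself otherwise. Each coalition formula asks only one question about the game played at a state.

**Lemma 6.** *Let $q,q'$ be equally labelled states, possibly of different structures. Suppose that for every coalition formula $\chi\in cl(\mathcal F)$, with coalition $A$, they agree on $\langle\!\langle A\rangle\!\rangle\bigcirc\chi^\circ$. Then they agree on all of $cl(\mathcal F)$.*

**Twin games:** A *game form* with profile $\mathbf m$ maps joint actions to outcomes, and forcing is defined as for a state. We construct many pairs of game forms, each of which can be told apart through only one set of outcomes. Appendix A illustrates the idea.

**Lemma 7.** *Let $\mathbf m$ be a profile and $A$ a coalition such that $s=M_A-k-1$ and $r=M_{\bar A}-k-1$ are positive. Let $U$ consist of a set $U_0$ of $r+s$ outcomes and two further outcomes $b,d$. For every $r$-element set $R\subseteq U_0$ there are game forms $g_R,g'_R$ with profile $\mathbf m$ and outcomes in $U$ such that:*

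1) *$A$ forces $R\cup\{b\}$ in $g_R$ but not in $g'_R$;*
2) *every other subset of $U$ is forced by the same coalitions in $g_R$ and in $g'_R$.*

**A hard valuation:** Let $V^{=}(S)$ be $1$ if all successors of the initial state are bisimilar to one another, and $0$ otherwise. This designer wants the opening move to be immaterial. Bisimilarity is decidable in polynomial time [6], and bisimilar states have the same successors up to bisimilarity (take $A=Ag$). Hence $V^=$ is a valuation rule.

**Theorem 8.** *Let $\mathbf m$ be any profile, for any $k$, and let $t=\prod_i m_i$. There is a structure $S$ of size $O(t^2)$, with all states bounded by $\mathbf m$, on which every feature set representing $V^=$ has size at least*
$$\beta(\mathbf m)\,/\,(t+1)^{2k+2}.$$

For two agents with at most $m$ actions per state, the worst-case size is therefore $4^m$ up to polynomial factors. With two actions per agent and a growing even number $k$ of agents, the lower bound is $2^{(2-o(1))2^{k/2}}$, on structures of size $O(4^k)$.

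**Corollary 9.** *Fix $k\ge2$ and a set $\mathcal P$ of profiles. Consider the class of all structures in which each state is bounded by a member of $\mathcal P$. Every valuation rule has polynomial-size feature sets on this class if and only if the second-largest entries of the profiles in $\mathcal P$ are bounded.*

## 5 Consequences and Variations

### 5.1 Running the auction on a substitute

In [1], agent $i$ has a private cost per forbidden action, drawn from $[0,\omega_i]$ with distribution function $F_i$ and density $f_i$. On bids $x$, the mechanism $\mathcal{PO}$-$\mathcal{ASL}$ selects a law maximizing
$$v_{\mathcal F}(S\dagger\eta)-\sum_i\lambda_i(x_i)\,n_i(\eta),\qquad \lambda_i(x_i)=x_i+F_i(x_i)/f_i(x_i),$$
and makes nonnegative payments. A designer might hope that a small, inexact feature set would still steer the mechanism to a good law. This can fail for every small feature set, including those tailored to the priors.

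**Theorem 10.** *For each $m\ge2$ there are a two-agent structure $S$, with $5m+1$ states and size $O(m^2)$, and a law $\eta^*$ with $n_1(\eta^*)=m+1$ and $n_2(\eta^*)=0$, such that the following holds. If $\mathcal F$ has size less than $2^m$ and $x_1>0$, then no law $\eta$ maximizing the objective above satisfies $S\dagger\eta\simeq S\dagger\eta^*$.*

Suppose the designer values the structures bisimilar to $S\dagger\eta^*$ at $H$, and all others at $0$. Always choosing $\eta^*$ and paying agent 1 the amount $(m+1)\omega_1$ is truthful and individually rational, and earns $H-(m+1)\omega_1$. With any feature set of size below $2^m$, the auction almost surely earns at most $0$, however large $H$ is.

### 5.2 Valuations tied to one structure

**Local valuation:** In [1], a valuation is defined on $\mathcal W_S$ alone. Accordingly, a *local valuation* for $S$ is a Boolean circuit $\Gamma$ that maps the characteristic vector of a law to a natural number, with $\Gamma(\eta)=\Gamma(\eta')$ whenever $S\dagger\eta\simeq S\dagger\eta'$. Such a circuit need not accept the rebuilt structure $K$ as input, and this creates a second obstacle.

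**Polynomial interpolation:** This is the following assertion. Suppose $\alpha_0(x,y)$ and $\alpha_1(x,y)$ are circuits and no $x$ satisfies both $\exists y\,\alpha_0$ and $\exists y\,\alpha_1$. Then there is a circuit $I$, of size bounded by a fixed polynomial in $|\alpha_0|+|\alpha_1|$, such that $I(x)=e$ whenever $\exists y\,\alpha_e(x,y)$. The assertion implies $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$ [16, 17].

**Theorem 11.** *The following are equivalent.*

1) *Polynomial interpolation holds.*
2) *For each fixed $k$, every local valuation $\Gamma$ for a $k$-agent structure $S$ has a feature set of size $\beta(S)\cdot\mathrm{poly}(|S|+|\Gamma|)$.*
3) *Every local valuation $\Gamma$ for a one-agent structure $S$ has a feature set of size $\mathrm{poly}(|S|+|\Gamma|)$.*

### 5.3 Removing the concurrency factor

**Choice operator:** Extend ATL by formulas $\langle\!\langle A\rangle\!\rangle[\theta]$, where $\theta$ is a Boolean combination of atoms $\bigcirc\psi$. Such a formula holds at $q$ if some $\vec a\in D_A(q)$ makes $\theta$ true, where $\bigcirc\psi$ means that $\psi$ holds throughout $out(q,\vec a)$. The distinct subexpressions of $\theta$ count towards size.

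This operator can ask several questions about the same joint action. It can also distinguish some bisimilar states, so arbitrary feature sets in the extended language need not be invariant.

**Theorem 12.** *For fixed $k$, every valuation rule is represented on every $k$-agent structure $S$ by a feature set of size $\mathrm{poly}(|S|)$ in ATL with the choice operator.*

## 6 Conclusion

For a fixed number of agents, the worst-case cost of writing a valuation rule as an ATL feature set is $\beta$, up to polynomial factors. Feature sets are thus an efficient general format for valuation rules when at most one agent per state has a wide choice. With two such agents, exponential size can be necessary even for the auction to make a positive profit.

Three questions remain open. Our upper bound uses the probabilistic method, and we do not know a deterministic construction with the same bound on its running time. Its polynomial factor has a degree that depends on $k$. It also relies on sharing subformulas, so the corresponding question for formulas written out as trees is not settled here.

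## Appendix A: An Example of Twin Games

**Example 1.** Agent 1 picks a row and agent 2 picks a column in
$$g=\begin{pmatrix}\mathbf 1&1&2\\3&1&2\\4&1&2\end{pmatrix},\qquad g'=\begin{pmatrix}\mathbf 3&1&2\\3&1&2\\4&1&2\end{pmatrix}.$$
Agent 1 forces $\{1,2\}$ only in $g$, and agent 2 forces $\{3,4\}$ only in $g'$. Every other question of the form "does this coalition force this set?" has the same answer in both games.

Each two-element set can take the place of $\{1,2\}$. This gives six pairs of games, and no question separates more than one pair. Lemma 7 carries this effect over to any number of agents.

## Appendix B: Proofs of the Results

### Proof of Lemma 2

Choose a prime $p$ with $L|S|^2<p\le 2L|S|^2$. For $\xi\in\mathbb F_p$ and $u\in\{0,1\}^L$, put $h_\xi(u)=\sum_{i=1}^L u_i\xi^{i-1}$. Two different strings collide for fewer than $L$ values of $\xi$. A state $q$ has at most $|S|$ successors, so some $h_\xi$ is injective on $\nu(succ(q))$. Call such a $\xi$ *good* at $q$.

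For all $\xi,j\in\mathbb F_p$, $i\le L$ and $e\in\{0,1\}$, form the test
$$\langle\!\langle Ag\rangle\!\rangle\bigcirc\big(h_\xi(\nu)=j\ \wedge\ \nu_i=e\big).$$
The condition in brackets is a small circuit applied to $\nu$, and the test says that some successor satisfies it.

A value $\xi$ is good exactly when there are no $j,i$ for which the tests with $e=0$ and $e=1$ both succeed. For a good $\xi$ and each $j$, the tests reveal whether some successor's name has hash $j$, and if so they reveal all its bits. A polynomial-size circuit therefore finds the least good $\xi$ and outputs the set of names. ∎

### Proof of Lemma 3

Keep $p$, the maps $h_\xi$ and the tests of Lemma 2.

*A cover-free family.* Take a state $q$ and a coalition $A$, and let $s=|D_A(q)|$ and $r=|D_{\bar A}(q)|$ in $S$. We need a family $\mathcal X$ of subsets of $\mathbb F_p$ with this property:

(∗) for all disjoint $M,B\subseteq\mathbb F_p$ with $|M|\le r$ and $|B|\le s$, some $X\in\mathcal X$ contains $M$ and avoids $B$.

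Form a random set by including each element independently with probability $\rho=r/(r+s)$. It serves a given pair $(M,B)$ with probability at least
$$\rho^r(1-\rho)^s\ \ge\ \frac{1}{(r+s+1)\binom{r+s}{r}},$$
because $r$ is a mode of the binomial distribution with parameters $r+s$ and $\rho$.

There are at most $(p+1)^{r+s}$ pairs. By the union bound, any number of samples exceeding $(r+s+1)(r+s)\beta(S)\ln(p+1)$ satisfies (∗) with positive probability. Taking the union over all $q$ and $A$ gives one family $\mathcal X$ of size $\beta(S)\cdot\mathrm{poly}(L,|S|)$. Laws only decrease $r$ and $s$, so (∗) also holds for the action counts of every $S\dagger\eta$.

*The queries.* For each $A$, each $\xi$, each $X\in\mathcal X$, and each $Y$ equal to $X$ or to $X$ with one element removed, add the formula $\langle\!\langle A\rangle\!\rangle\bigcirc(h_\xi(\nu)\in Y)$.

*The decoder.* At a state $q$, select the answers for the least good $\xi$. Identify the names of successors with their hashes; the tests of Lemma 2 provide the translation back. The answer for $Y$ is positive exactly when $Y$ contains a member of $\mathcal M_A(q)$. For each $X\in\mathcal X$ with a positive answer, compute
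$$core(X)=\{j\in X:\text{ the answer for }X\setminus\{j\}\text{ is negative}\}.$$
This is the intersection of the members of $\mathcal M_A(q)$ contained in $X$. In particular, every core is a subset of a member.

Conversely, let $M\in\mathcal M_A(q)$. The members form an antichain, so we can pick an element outside $M$ from each other member. Let $B$ be the set of picked elements. Then $|M|\le r$ and $|B|\le s$, so (∗) gives an $X$ that contains $M$ and no other member. Thus $core(X)=M$.

It follows that $\mathcal M_A(q)$ is the set of inclusion-maximal cores. To list them, repeatedly scan the cores and take a largest one that is not contained in a set already taken. At most $|S|$ scans are needed, and each is a circuit of size $|\mathcal X|\cdot\mathrm{poly}(p,|S|)$. Appending $\nu(q)$ and $\pi(q)$ completes the record. ∎

### Proof of Lemma 4

Let $n=|Q|$ and $N=\sum_{q,i}|\varepsilon_i(q)|$. There are at most $n2^N$ pairs $(\eta,q)$. Put $L=2N+2\lceil\log_2 n\rceil$.

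*Step 1: stable names.* Let $\nu_0$ be a constant register of length $L$. Given $\nu_j$, the register $rec_{\nu_j}$ takes at most $n2^N$ values over all laws and states. A random $\mathbb F_2$-linear map into $\{0,1\}^L$ identifies two given distinct values with probability $2^{-L}$. Hence some linear map $G_j$ is injective on all these values. Define $\nu_{j+1}=G_j(rec_{\nu_j})$, using Lemma 3.

Fix a law. The partition of $Q$ by $\nu_{j+1}$ refines the partition by $\nu_j$, since a record includes the name. It is also determined by that partition. The partitions therefore stabilize within $n$ rounds. For $\nu=\nu_n$, states with equal names have equal records $rec_\nu$.

*Step 2: collecting the records.* Define
$$\tau_0(q)=\{rec_\nu(q)\},\qquad \tau_{j+1}(q)=\tau_j(q)\cup\bigcup_{q'\in succ(q)}\tau_j(q').$$
Each $\tau_j(q)$ contains at most $n$ records, so all these sets fit in registers of one polynomial length. Lemma 2 produces $\tau_{j+1}$ from $\tau_j$ at polynomial cost. Put $\mathrm{Tab}(\eta)=(\nu(q_s),\tau_n(q_s))$, which lists the records of all reachable states.

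We have used Lemma 3 only $n+1$ times, which proves item 1. Given $\eta$ and the maps $G_j$, the same records can be computed directly from the transition table in polynomial time. This proves item 2.

*Step 3: rebuilding a structure.* The states of $K$ are the names in the table, with the recorded labels and initial state $\nu(q_s)$. By Step 1, each name has exactly one record.

Consider the record of $q$. Let $U=\nu(succ(q))$, which is the only member of $\mathcal M_\emptyset(q)$. Let $E_C$ be the family of subsets of $U$ that contain a member of $\mathcal M_C(q)$. Joint actions of disjoint coalitions can be combined, which gives:

(∗∗) if $A_1,\dots,A_l$ are disjoint subsets of $C$ and $X_j\in\mathcal M_{A_j}(q)$, then $U\cap\bigcap_jX_j$ belongs to $E_C$ and is nonempty.

Number the elements of $U$ by the residues modulo $|U|$. At the state $\nu(q)$ of $K$, agent $i$ announces a residue. It also either abstains or proposes one pair $(A,X)$ with $i\in A$ and $X\in\mathcal M_A(q)$. A proposal is *adopted* if all members of $A$ make it. Distinct adopted proposals have disjoint coalitions.

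Let $Y$ be the intersection of $U$ with all adopted sets, which is nonempty by (∗∗). The next state is the element numbered by the sum of the residues if that element lies in $Y$, and the first element of $Y$ otherwise.

We claim that the subsets of $U$ forced by $C$ in this game are exactly those in $E_C$. A nonempty $C$ forces $X\in\mathcal M_C(q)$ by proposing $(C,X)$, and the empty coalition forces $U$. For the converse, fix a joint action of $C$.

- If $C=Ag$, its outcome set is a singleton in $U$, and every such singleton belongs to $E_{Ag}$.
- Otherwise, let all outsiders abstain. Every adopted coalition then lies in $C$, so $Y\in E_C$ by (∗∗). By varying its residue, one outsider can produce every element of $Y$. The outcome set thus contains a member of $E_C$.

This proves the claim. It shows that the pairs $(q,\nu(q))$, for reachable $q$, form an alternating bisimulation between $S\dagger\eta$ and $K$. Each agent has at most $(2^k|S|+1)n$ actions per state, so $K$ can be built in polynomial time for fixed $k$. ∎

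### Proof of Theorem 5

The algorithm that rebuilds $K$ from the table and evaluates $V(K)$ runs in polynomial time. On tables of a fixed length it is therefore computed by a polynomial-size circuit. Apply this circuit to the register of Lemma 4. Let $\varphi_j$ be the formula for the output bit of significance $2^j$, and give it weight $2^j$. Then $v_{\mathcal F}(S\dagger\eta)=V(K)=V(S\dagger\eta)$ for every law $\eta$. ∎

### Proof of Lemma 6

We use induction on formulas in $cl(\mathcal F)$. Propositions and Boolean connectives are immediate, and formulas $\langle\!\langle A\rangle\!\rangle\bigcirc\psi$ are covered by the hypothesis. Now let $\chi$ be an always-formula or an until-formula with coalition $A$. By the unfolding equivalences of Appendix C, its truth value is determined by those of its immediate subformulas and of $\langle\!\langle A\rangle\!\rangle\bigcirc\chi$. The two states agree on the former by induction, and on the latter by hypothesis. ∎

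### Proof of Lemma 7

Agents with one action do not affect what any coalition forces, so we disregard them. Let $A_1$ and $B_1$ be the remaining agents of $A$ and of $\bar A$. Both sets are nonempty. Number each agent's actions from $0$. Call the joint actions of $A_1$ *rows* and those of $B_1$ *columns*.

Write $0$ for the all-zero row or column. For $i\in A_1$, let $e_i$ be the row in which $i$ plays $1$ and the others play $0$. Define columns $e_j$ for $j\in B_1$ in the same way.

Choose further, pairwise distinct rows: a row $f_j$ for each $j\in B_1$, and a row for each $z\in U_0\setminus R$. This is possible because $1+|A_1|+|B_1|+s\le M_A$. Choose also further, pairwise distinct columns: a column $*$, and a column for each $u\in R$. This is possible because $2+|B_1|+r\le M_{\bar A}$.

Define the two game forms by the following table.

| | column $0$ | column $e_j$ | column $u\in R$ | $*$ and all other columns |
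|---|---|---|---|---|
| row $0$ | $b$ in $g_R$, $d$ in $g'_R$ | $b$ | $u$ | $b$ |
| row $z\in U_0\setminus R$ | $z$ | $b$ | $u$ | $b$ |
| row $f_{j'}$ | $b$ | $d$ if $j=j'$, else $b$ | $b$ | $b$ |
| rows $e_i$ and all other rows | $b$ | $d$ | $b$ | $b$ |

They differ only at the entry $(0,0)$. Take a coalition $C$ and let $J=(A_1\cup B_1)\setminus C$ be its opponents. Only the all-zero joint action of $C$ can have different outcome sets in the two games. Call these sets $O$ and $O'$. There are five cases.

*Case 1: $J=\emptyset$.* Here $O=\{b\}$ and $O'=\{d\}$. Both outcomes occur at unchanged entries, so $C$ forces both singletons in both games.

*Case 2: $J$ contains some $i\in A_1$ and some $j\in B_1$.* The entries $(e_i,0)$ and $(e_i,e_j)$ put $b$ and $d$ into both sets. Hence $O=O'$.

*Case 3: $\emptyset\ne J\subseteq A_1$.* Both $O$ and $O'$ contain $b$, by an entry $(e_i,0)$ with $i\in J$. In both games $C$ forces $\{b\}$ by playing column $*$. So neither $O$ nor $O'$ adds to what $C$ can force.

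*Case 4: $\emptyset\ne J\subsetneq B_1$.* Both sets contain $b$, by an entry $(0,e_j)$ with $j\in J$. Pick $j'\in B_1\setminus J$. In both games $C$ forces $\{b\}$ by playing row $f_{j'}$ while agent $j'$ plays $0$, since this rules out column $e_{j'}$. Again neither set adds anything.

*Case 5: $J=B_1$.* Now $C$ chooses a row. We have $O=R\cup\{b\}$ and $O'=R\cup\{b,d\}$. Row $z$ has outcome set $R\cup\{b,z\}$, and every remaining row contains $d$. So the games differ on $X$ exactly when $X$ contains $R\cup\{b\}$ and contains neither $d$ nor any $z\in U_0\setminus R$. This means $X=R\cup\{b\}$, which is forced in $g_R$ only.

Cases 1–4 show no difference between the games, and Case 5 includes $C=A$. Both items follow. ∎

### Proof of Theorem 8

Let $A$ attain $\beta(\mathbf m)$, and note that $M_A+M_{\bar A}\le t+1$. If $\min(M_A,M_{\bar A})\le k+1$, then $\beta(\mathbf m)\le(t+1)^{k+1}$ and the claimed bound is below $1$. A single looping state with one action per agent then suffices, since its value is $1$ and the feature set cannot be empty.

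Otherwise, take $r,s,U$ from Lemma 7. Comparing factorials gives
$$\beta(\mathbf m)\le(t+1)^{2k+2}\binom{r+s}{r}.$$
It is thus enough to prove that $\binom{r+s}{r}$ subformulas are needed.

*The structure.* Fix an agent $i_0$ with $m_{i_0}\ge2$. Agents have a single action wherever nothing else is specified.

- For each $u\in U$ there is a looping sink, labelled by its own proposition $p_u$. All other states are unlabelled.
- At $q_s$, agent $i_0$ chooses between two states $q_1$ and $q_2$.
- Both $q_1$ and $q_2$ have profile $\mathbf m$. Each of their joint actions leads to the root of its own *selector*.
- A selector is a complete binary tree of depth $h=\lceil\log_2|U|\rceil$, in which $i_0$ chooses a child at each inner node. Its leaves are identified with sinks so that every sink occurs.

Since $|U|\le t$, the structure has size $O(t^2)$.

A law *sets a selector to $u$* by forbidding the actions that leave one path to the sink $u$. The selector's root is then bisimilar to the start of a plain path $P_u$, made of $h$ unlabelled states followed by that sink. By setting all the selectors below $q_1$ or $q_2$, a law installs there any game form with profile $\mathbf m$ and outcomes in $U$.

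Let $\eta_R$ install $g_R$ at both states. Let $\eta'_R$ install $g_R$ at $q_1$ and $g'_R$ at $q_2$. Then $V^=(S\dagger\eta_R)=1$. On the other hand $V^=(S\dagger\eta'_R)=0$, because $q_1$ and $q_2$ are distinguished by
$$\langle\!\langle A\rangle\!\rangle\bigcirc\,\big(\langle\!\langle\emptyset\rangle\!\rangle\bigcirc\big)^h\bigvee_{u\in R\cup\{b\}}p_u .$$

*The counting argument.* Suppose $\mathcal F$ has size less than $\binom{r+s}{r}$. For each coalition formula $\chi\in cl(\mathcal F)$, put
$$X_\chi=\{u\in U:\ \chi^\circ\text{ holds at the start of }P_u\}.$$
These sets do not depend on the law. So we can choose $R$ such that $R\cup\{b\}$ is none of them.

At a state with an installed game form, $\langle\!\langle C\rangle\!\rangle\bigcirc\chi^\circ$ holds exactly when $C$ forces $X_\chi$ in that game form. By Lemmas 7 and 6, the four states $q_1,q_2$ of $S\dagger\eta_R$ and of $S\dagger\eta'_R$ agree on $cl(\mathcal F)$.

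In particular, each probe holds at all four states or at none. A second application of Lemma 6 shows that the two initial states agree on $cl(\mathcal F)$. Hence $v_{\mathcal F}(S\dagger\eta_R)=v_{\mathcal F}(S\dagger\eta'_R)$, and $\mathcal F$ does not represent $V^=$. ∎

### Proof of Corollary 9

Suppose the second-largest entries are at most $c$. At each state, all agents but one then have at most $c$ actions, so $\min(M_A,M_{\bar A})\le c^{k-1}$ for every $A$. Hence $\beta(S)\le(|S|+1)^{c^{k-1}}$, and Theorem 5 gives polynomial size.

Suppose instead that they are unbounded, and fix any integer $w\ge1$. Then $\mathcal P$ contains profiles with arbitrarily large product $t$ whose second-largest entry is at least $w$. For such a profile, let $A$ consist of one agent with the most actions. Both $M_A$ and $M_{\bar A}$ are at least $w$, and one of them is at least $\sqrt t$. So $\beta(\mathbf m)\ge t^{w/2}/w!$.

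Theorem 8 now gives structures in the class, of size $O(t^2)$, on which $V^=$ needs size at least $t^{w/2}/(w!\,(t+1)^{2k+2})$. Since $w$ was arbitrary, no polynomial bound holds. ∎

### Proof of Theorem 10

*The structure.* Let $i$ and $j$ range over $\{1,\dots,m\}$, and $e$ over $\{0,1\}$. Besides $q_s$, the states are:

- looping sinks $z_i^e$, each labelled by its own proposition;
- unlabelled *relays* $u_i^e$, each with the single successor $z_i^e$;
- unlabelled *switches* $w_i$, at which agent 1 chooses between $z_i^0$ and $z_i^1$.

At $q_s$, agent 2 has actions $1,\dots,m$. Agent 1 has $2m$ actions $a_{i,e}$ and $m+1$ actions $b_0,\dots,b_m$, with
$$\delta(q_s,a_{i,e},j)=u_i^{(e+j)\bmod 2},\qquad \delta(q_s,b_l,j)=w_j .$$
All other action sets are singletons. Let $\eta^*$ forbid exactly $b_0,\dots,b_m$, and put $T=S\dagger\eta^*$.

At the initial state of $T$, the outcome sets of agent 1 are the pairs $\{u_i^0,u_i^1\}$. Every action of agent 2 has the set of all relays as its outcome set.

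*Achieving $T$ takes $m+1$ restrictions.* Suppose $S\dagger\eta\simeq T$ and some $b_l$ remains available. All its outcomes are switches. By the definition of bisimulation, there is an $i$ such that each of $u_i^0$ and $u_i^1$ is bisimilar to a switch of $S\dagger\eta$. Only $w_i$ can lead to $z_i^0$ or $z_i^1$, so both relays are bisimilar to $w_i$. This is impossible, since the two relays are not bisimilar to each other. Hence $n_1(\eta)\ge m+1$.

*Cheaper imitations.* For $\sigma\in\{0,1\}^m$, let $\eta_\sigma$ forbid, at each $w_j$, the action leading to $z_j^{1-\sigma_j}$, and nothing else. Then $n_1(\eta_\sigma)=m$ and $n_2(\eta_\sigma)=0$. Under this law $w_j$ is bisimilar to $u_j^{\sigma_j}$, and we identify the two. Put $Y_\sigma=\{u_1^{\sigma_1},\dots,u_m^{\sigma_m}\}$.

Compare the sets of relays forced at $q_s$ in $T$ and in $S\dagger\eta_\sigma$.

- In both, the coalitions $\emptyset$ and $\{2\}$ force only the full set, and $\{1,2\}$ forces every nonempty set.
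- In $T$, agent 1 forces the sets that contain a pair $\{u_i^0,u_i^1\}$. In $S\dagger\eta_\sigma$ it also forces the supersets of $Y_\sigma$.

Every proper superset of $Y_\sigma$ contains such a pair. So the only set on which the two structures differ is $Y_\sigma$.

Each probe of $\mathcal F$ holds on a set of relays that does not depend on the law. There are fewer than $2^m$ probes, so some $Y_\sigma$ is none of these sets. For this $\sigma$, Lemma 6 gives $v_{\mathcal F}(S\dagger\eta_\sigma)=v_{\mathcal F}(T)$. The objective value of $\eta_\sigma$ is therefore $v_{\mathcal F}(T)-m\lambda_1(x_1)$.

Any law $\eta$ with $S\dagger\eta\simeq T$ has objective value at most $v_{\mathcal F}(T)-(m+1)\lambda_1(x_1)$, because $\lambda_2\ge0$. This is strictly smaller, since $\lambda_1(x_1)\ge x_1>0$. ∎

### Proof of Theorem 11

"1) ⇒ 2)": For each output bit $j$ of $\Gamma$, let $\alpha_e(x,\eta)$ state that $\eta$ is a law, that $\mathrm{Tab}(\eta)=x$, and that bit $j$ of $\Gamma(\eta)$ equals $e$. By item 2 of Lemma 4, these circuits have size $\mathrm{poly}(|S|+|\Gamma|)$.

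By item 3 of that lemma, laws with equal tables yield bisimilar structures and hence have equal values. So no $x$ satisfies both $\exists\eta\,\alpha_0$ and $\exists\eta\,\alpha_1$. Apply an interpolating circuit to the register holding $\mathrm{Tab}(\eta)$, and give the resulting formula weight $2^j$. Together these formulas represent $\Gamma$.

"2) ⇒ 3)": For one agent, $\beta(S)\le|S|+1$.

"3) ⇒ 1)": Let $\alpha_0,\alpha_1$ be as in the interpolation assertion. By introducing a variable for each gate, we obtain a polynomial-size CNF formula $\Phi(x,e,w)$ such that $\exists w\,\Phi(x,e,w)$ is equivalent to $\exists y\,\alpha_e(x,y)$. Build a one-agent structure $S$ from the following states:

- two looping sinks $0$ and $1$, with different labels;
- an unlabelled *cell* for each literal over the variables $x,e,w$, and an extra cell $o$, each with one action to each sink;
- a *check* for each variable, with actions to the cells of its two literals;
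- a *check* for each clause, with actions to the cells of its literals and to $o$;
- a *display* for each $x_i$ and one for $o$, each with a single action to the corresponding cell;
- an initial state with an action to every check and every display.

Each check and each display is labelled by its own proposition.

Under a law, a cell is *set to* $0$ or $1$ if only the action to that sink remains. Call a law *proper with reading $x$* if:

- it forbids nothing at the initial state;
- at each check, all remaining successors are set, and both values occur among them;
- the cell $o$ is set to $0$, and the cells of the variables $x_i$ are set to the bits of $x$.

Let $K_x$ have the same initial state, checks, displays and sinks as $S$, but only two cells, one set to each value. In $K_x$ every check leads to both cells, and every display leads to the cell with the value prescribed above.

We claim that $\eta$ is proper with reading $x$ if and only if $S\dagger\eta\simeq K_x$. For one agent, alternating bisimulation is ordinary bisimulation. If $\eta$ is proper, then merging the reachable cells of equal value gives a bisimulation with $K_x$. Conversely, the private propositions force every check and display to remain a successor of the initial state and to be matched with its namesake. Moreover, a cell is bisimilar to a cell of $K_x$ only if it is set to the same value. These facts give the three conditions, and the claim follows.

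In a proper law, the variable checks make the cells of opposite literals take opposite values, so the cells define an assignment. Since $o$ is set to $0$, the clause checks make this assignment satisfy $\Phi$. Conversely, every satisfying assignment gives a proper law by setting the cells accordingly.

Define $\Gamma(\eta)=1$ if $\eta$ is proper and assigns $1$ to the variable $e$, and $\Gamma(\eta)=0$ otherwise. This is a polynomial-size circuit. By the assumption on $\alpha_0$ and $\alpha_1$, the reading of a proper law determines its value of $e$. The claim then shows that $\Gamma$ is a local valuation.

By 3), $\Gamma$ has a feature set $\mathcal F$ of polynomial size. Let $I(x)=1$ exactly when some formula of $\mathcal F$ holds at the initial state of $K_x$. ATL model checking takes time polynomial in the structure and the number of subformulas [5], so $I$ has a polynomial-size circuit.

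If $\exists y\,\alpha_e(x,y)$, there is a proper law $\eta$ with reading $x$ and $\Gamma(\eta)=e$. Then $v_{\mathcal F}(K_x)=v_{\mathcal F}(S\dagger\eta)=e$. Since all weights are positive, $I(x)=e$. ∎

### Proof of Theorem 12

The proof of Lemma 2 recovers any collection of at most $|S|$ strings from polynomially many tests. Each test asks whether some string in the collection satisfies a given small circuit. We use this twice for each coalition $A$.

First take the collection $\nu(out(q,\vec a))$, with tests of the form $\neg\bigcirc\neg\psi$. This yields Boolean combinations of atoms whose truth values at $\vec a$ encode the set $\nu(out(q,\vec a))$ as a string of polynomial length.

Next take the collection of these strings as $\vec a$ ranges over $D_A(q)$, with tests of the form $\langle\!\langle A\rangle\!\rangle[\theta]$. This yields a register listing all the sets $\nu(out(q,\vec a))$, from which a polynomial-size circuit extracts the minimal ones.

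Lemma 3 thus holds in the extended language without the factor $\beta(S)$. That lemma was the only source of this factor in Lemma 4 and Theorem 5. ∎

## Appendix C: Basic Semantics of ATL

ATL formulas are built from propositions using $\neg$, $\vee$, $\langle\!\langle A\rangle\!\rangle\bigcirc\varphi$, $\langle\!\langle A\rangle\!\rangle\Box\varphi$ and $\langle\!\langle A\rangle\!\rangle\varphi\,\mathcal U\psi$. A strategy for an agent chooses an available action after each finite sequence of states.

A coalition formula holds at $q$ if the members of $A$ have strategies under which every resulting path from $q$ satisfies the temporal condition. The three conditions are, respectively, that $\varphi$ holds at the next state, that $\varphi$ holds at every state, and that $\psi$ holds at some state with $\varphi$ holding at all earlier ones.

In particular, $\langle\!\langle A\rangle\!\rangle\bigcirc\varphi$ holds at $q$ exactly when $A$ forces at $q$ the set of states satisfying $\varphi$. Lemma 6 uses the standard unfolding equivalences [5]:
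$$\langle\!\langle A\rangle\!\rangle\Box\varphi\ \equiv\ \varphi\wedge\langle\!\langle A\rangle\!\rangle\bigcirc\langle\!\langle A\rangle\!\rangle\Box\varphi,$$
$$\langle\!\langle A\rangle\!\rangle\varphi\,\mathcal U\psi\ \equiv\ \psi\vee\big(\varphi\wedge\langle\!\langle A\rangle\!\rangle\bigcirc\langle\!\langle A\rangle\!\rangle\varphi\,\mathcal U\psi\big).$$
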